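\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\Large Primal Dual Method with Simultaneously Optimal Gradient and Proximal Complexity for Every Coupling Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study bilinear saddle point problems with a smooth primal component and a strongly convex dual component. The method LDPD of Xie and Shi reaches a primal dual gap $O((L_f+\|A\|^2/\mu_g)R^2/k^2)$ in $k$ iterations. We give a deterministic method, SEPD, that reaches the gap $(L_f/t^2+e_k(A)^2/(\mu_gk^2))R^2$ with $O(t)$ gradients and $O(k)$ proximal steps and matrix-vector products. The budgets $t$ and $k$ are independent, and $e_k(A)\le\|A\|$ is an entropy number of the coupling matrix. Thus the gradient count does not depend on $A$, and the proximal count does not depend on $L_f$. The coupling term is $O(\|A\|_F^2R^2/(\mu_gk^3))$ and decays geometrically for fixed rank. For every matrix, padded with zeros if necessary, each of the two counts is optimal among deterministic methods up to an absolute constant, even if the other oracle is free.

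\medskip
\noindent\textbf{Keywords:} saddle point problem, strongly convex component, gradient sliding, inscribed ellipsoid, oracle complexity.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C47, 90C60

\section{Introduction}

\subsection{Saddle Point Problem and Its Two Oracles}
The problem studied here is
\begin{equation}\label{spp}
\min_{x\in\R^n}\max_{y\in\R^m}\{L(x,y)=f(x)+\ip{Ax}{y}-g(y)\}.
\end{equation}
The primal component $f$ is convex with $L_f$-Lipschitz gradient. The dual component $g$ is proper, closed and $\mu_g$-strongly convex. Our main case is $\mu_g>0$, but $\mu_g=0$ is allowed. Smoothed total variation deblurring and regularized linear prediction are typical examples.

We translate the starting point to the origin. For $R>0$ and $\tau\in(0,\infty]$ with $\mu:=\mu_g+1/\tau>0$, accuracy is measured by
\begin{equation}\label{gap}
\Gap(\bar x,\bar y)=\sup_{\|x\|\le R,\ y}\Big\{L(\bar x,y)-L(x,\bar y)-\frac{\|y\|^2}{2\tau}\Big\}.
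\end{equation}
In this notation, the main theorem of Xie and Shi \cite[Theorem 3.2]{XS} gives, after $k$ iterations of LDPD,
\begin{equation}\label{old}
\Gap\le\frac{(2L_f+3\|A\|^2/\mu_g)R^2}{k(k+1)}\qquad\text{for }\tau=\frac{3k(k+1)}{2\mu_g}.
\end{equation}

We count two kinds of calls. A \emph{primal call} at $x$ returns $\nabla f(x)$ and $f(x)$. A \emph{dual call} at $(s,\kappa)$, where $\kappa\ge0$ and $\mu_g+\kappa>0$, returns
\[
y=\arg\min_{y'}\{g(y')+\kappa\|y'\|^2/2-\ip{s}{y'}\}
\]
and $g(y)$. Our method uses $\kappa=1/\tau$, which is an ordinary proximal step when $\tau<\infty$. It accesses $A$ only through products with $A$ and $A^T$.

\subsection{Recent Advances in Acceleration and Sliding}
Chambolle and Pock \cite{CP} accelerated the primal dual iteration with one strongly convex component, and Chen, Lan and Ouyang \cite{CLO} accelerated the smooth component. Bound \eqref{old} accelerates both terms. Later $O(1/k^2)$ methods include those of Driggs et al.\ \cite{DEST} and of Condat, Sadiev and Richt\'arik \cite{CSR}. This order cannot be improved over the class of all matrices of a given norm \cite{NY,OX}. The accelerated gradient sliding of Lan and Ouyang \cite{LO} separates the two counts. Applied to \eqref{spp}, it reaches accuracy $\eps$ with $O(1+R\sqrt{L_f/\eps})$ primal calls and $O(1+\|A\|R/\sqrt{\mu\eps})$ dual calls.

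Another line of work uses more than the operator norm. Liu et al.\ \cite{Liu} exploit decay of the Hessian spectrum. Karmarkar, O'Carroll and Sidford \cite{KOS} bound the number of matrix-vector products by Schatten norms when the components are explicitly known. For a single smooth objective, Mart\'inez-Rubio et al.\ \cite{MR} and Loginov et al.\ \cite{Log} obtain rates faster than $1/k^2$ on the $\ell_1$ ball, and \cite{All} combines lifted cutting planes with accelerated steps to treat all dimensions.

Cutting planes and sliding are harder to combine, because nesting one inside the other multiplies their costs. The closest work is by Fomin and Gasnikov \cite{FG}. They treat a general coupling with an $m$-dimensional dual block, a supergradient oracle in $y$, and primal condition number $\kappa_f$. They use $O(m\log(1/\eps))$ dual calls and $O((m+\sqrt{m\kappa_f})\log(1/\eps))$ gradients, and leave open whether the factor $\sqrt m$ is needed.

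\subsection{Motivation and Contribution}
We ask whether a method for \eqref{spp} must spend extra gradients in order to use the fewest possible dual calls. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, continued by zeros, and put
\begin{equation}\label{ek}
e_k(A)=\max_{j\ge1}\,(2^{-k}\sigma_1\cdots\sigma_j)^{1/j}.
\end{equation}
This sequence is nonincreasing and $e_0(A)=\|A\|$. Up to an absolute factor it is the sequence of entropy numbers of $A$ \cite{GKS}, although we only use formula \eqref{ek}. Define
\begin{equation}\label{counts}
N_f=\max\{1,R\sqrt{L_f/\eps}\},\qquad
N_g=\min\{k\in\mathbb Z,\ k\ge1:\ e_k(A)\Omega\le k\},\qquad \Omega=\frac R{\sqrt{\mu\eps}}.
\end{equation}
We prove two results.

(1) SEPD reaches $\Gap\le\eps$ with $O(N_f)$ primal calls, $O(N_g)$ dual calls and $O(N_g)$ products (Theorem \ref{main}). The constants are absolute, and either count may be the larger one.

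(2) For every $A$ with enough zero rows and columns appended, a deterministic method needs order $N_f$ primal calls and order $N_g$ dual calls. Each bound holds even if $A$ is known and the other oracle is free (Theorem \ref{lower}). So there is no trade-off between the two counts.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Order of primal calls & Order of dual calls\\ \hline
LDPD \cite{XS} & $N_f+\|A\|\Omega$ & $N_f+\|A\|\Omega$\\
Sliding \cite{LO} & $N_f$ & $1+\|A\|\Omega$\\
SEPD & $N_f$ & $N_g\le1+\min\{\|A\|\Omega,\ (\|A\|_F\Omega)^{2/3}\}$\\
SEPD, $A$ of rank $\varrho$ & $N_f$ & $N_g\le1+\varrho\log_2(2+\|A\|\Omega)$\\ \hline
\end{tabular}
\end{center}

SEPD borrows the multi-step gradient scheme \cite{AT,Tseng}, sliding \cite{LO}, the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{TKE}, and accuracy certificates \cite{NOR}. Learning $A$ from failed smoothness tests comes from \cite{KOS}, and coupling a localization center with descent steps appears in \cite{MR,All}. What we add is one potential that pays for both oracles at different rates. Its strong convexity also keeps the center close enough for an old gradient of $f$ to be reused across many cuts.

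\subsection{Paper Layout}
Section 2 defines SEPD and Section 3 analyzes it. Section 4 proves the lower bounds. Section 5 gives two applications, and Section 6 discusses the limits of the results.

\section{Sliding Ellipsoid Primal Dual Method (SEPD)}

\subsection{Scaling and Potential}
The method is given an integer $k\ge2N_g$. Substitute $x=Rx'/\sqrt k$ and $y=y'\sqrt{k\eps/\mu}$, divide $L$ by $k\eps$, and drop the primes. The coupling matrix is multiplied by $\Omega/k$. Until the end of the proof of Theorem \ref{main} we may therefore assume
\begin{equation}\label{scale}
R=\sqrt k,\quad \eps=1/k,\quad \mu=1,\quad e_k(A)\le\tfrac12,\quad \nabla f\text{ is $\lambda^2$-Lipschitz with }\lambda=N_f/k\ge1/k .
\end{equation}
Put $T=\lceil\lambda\rceil$ and
\[
G(x)=\max_y\{\ip{Ax}{y}-g(y)-\|y\|^2/(2\tau)\},\qquad F=f+G.
\]
A dual call at $(Ax^\circ,1/\tau)$ gives the maximizer $y$ for $x^\circ$, and hence the tangent
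$\ell_G(x)=\ip{Ax}{y}-g(y)-\|y\|^2/(2\tau)$ of $G$ at $x^\circ$. The conjugate of a $1$-strongly convex function is $1$-smooth, so
\begin{equation}\label{smooth}
\ell_G(x)\le G(x)\le\ell_G(x)+\tfrac12\|A(x-x^\circ)\|^2 .
\end{equation}

SEPD stores an orthogonal projector $Q$ on $\R^m$. Initially $Q=0$, and its range only grows. We write $M=I+A^TQA$ and $\|p\|_M^2=p^TMp$. A \emph{cut} is a triple $(\ell,r,y)$ in which $\ell$ is affine and
\[
\ell\le L(\cdot,y),\qquad r\ge\|\nabla\ell\|_{M^{-1}} .
\]
A cut remains a cut when $Q$ grows. SEPD also stores a point $\bar x$, a number $U\ge F(\bar x)$, and a list of cuts $(\ell_i,r_i,y_i)$. These define the polyhedron
\[
P=\{(x,v)\in\R^{n+1}:\ \ell_i(x)-r_i\le v\le U\ \text{ for all }i\}.
\]
Consider an ellipsoid $\E=\{\xi:(\xi-c)^TX^{-1}(\xi-c)\le1\}\subset P$ with shape $X\succ0$ and center $c=(z,v)$. Its \emph{depth} is $d=U-v>0$. Let $X^\circ$ be the leading $n\times n$ block of $X$. For an integer $J\ge1$ define
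\begin{equation}\label{pot}
\Phi_U(\E)=\|z\|^2+\tr X^\circ-n-\log\det X+\frac1d-J\log d,\qquad \phi=\min_{\E\subset P}\Phi_U(\E).
\end{equation}
The \emph{current center} is the center of a minimizer. Lemma \ref{range} shows that a minimizer exists whenever it is needed. Finding it is a convex program that involves no oracle.

\subsection{Iteration of SEPD}
\textbf{Multi-step gradient scheme.} The data are a convex function $h$ with $\lambda^2$-Lipschitz gradient, a proper closed convex function $\chi$, points $x_0,w_0$, and numbers $W_0\ge0$, $b_j>0$, $\beta>0$. For $j=1,\dots,T$, put $W_j=W_{j-1}+b_j$ and
\begin{equation}\label{ms}
\begin{aligned}
h_j&=\text{the tangent of $h$ at }(W_{j-1}x_{j-1}+b_jw_{j-1})/W_j,\\
w_j&=\arg\min_w\{b_j(h_j+\chi)(w)+\beta\|w-w_{j-1}\|^2\},\\
x_j&=(W_{j-1}x_{j-1}+b_jw_j)/W_j .
\end{aligned}
\end{equation}
The output is $x_T$ and the affine function $\ell=\sum b_jh_j/\sum b_j\le h$.

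\medskip\noindent
\textbf{Trial.} The data are points $\tilde x,z$, weights $W\ge\frac12$ and $a>0$, and a function $\tilde f$ that is either $f$ or a tangent of $f$.
\begin{enumerate}
\item Make a dual call to obtain $y$ and $\ell_G$ at $x^\circ=(W\tilde x+az)/(W+a)$.
\item Apply \eqref{ms} with $h=\tilde f+\ell_G$, $x_0=\tilde x$, $w_0=z$, $W_0=W$, $b_j=a/T$ and $\beta=a^2$. Take for $\chi$ the indicator of $\{w:\|w-z\|_M\le1\}$. Put $p=\frac1T\sum_{j=1}^Tw_j-z$.
\item If $\|(I-Q)Ap\|>\|p\|$, declare a \emph{failure}. Let $q$ be the unit vector along $(I-Q)Ap$, add $q$ and $AA^Tq$ to the range of $Q$, and repeat step 2.
\item Otherwise return $x^+=x_T$ and the cut $(\ell,r,y)$ with $r=\|\nabla\ell\|_{M^{-1}}$.
\end{enumerate}
Three products per failure, $A^Tq$, $AA^Tq$ and $A^TAA^Tq$, keep $M$ explicitly known.

\medskip\noindent
\textbf{Run.} A run has a parameter $J$, with $J=1$ or $2\le J\le1/\lambda$. In both cases $J\le k$. At the start, and after every change of $P$, it stops if
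\begin{equation}\label{stop}
U-\max_i\ell_i(x)\le1/k\qquad\text{for all }\|x\|\le2\sqrt k .
\end{equation}
Until then it repeats the following \emph{epoch}.

\noindent\rule{\textwidth}{0.05em}
\begin{enumerate}
\item Let $(z_0,v_0)$, $d_0$ and $\phi_0$ be the current center, its depth and the current value of $\phi$. Set
\[
a=\min\{d_0/16,\ 1/(2J)\},\qquad W=1-Ja,\qquad \tilde x=\bar x,\qquad \hat x=W\bar x+Jaz_0 .
\]
If $J=1$, let $\tilde f=f$. If $J\ge2$, let $\tilde f$ be the tangent of $f$ at $\hat x$.
\item Make a trial, where $(z,v)$ is the current center.

If $\ell(z)-r\le v$, \emph{accept} it: set $\tilde x\leftarrow x^+$ and $W\leftarrow W+a$.

Otherwise \emph{reject} it: add its cut to the list and recompute the center and $\phi$.
\item If $\phi\ge\phi_0+J/6$, end the epoch.

If $J$ trials have been accepted, set $\bar x\leftarrow\tilde x$ and $U\leftarrow U-Jad_0/4$, and end the epoch.

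Otherwise return to step 2.
\end{enumerate}
\noindent\rule{\textwidth}{0.05em}

\medskip\noindent
\textbf{Cold start.} Obtain $y$ and $\ell_G$ at $x^\circ=0$. Apply \eqref{ms} with $h=f+\ell_G$, $\chi=\frac124^k\|\cdot\|^2$, $x_0=w_0=0$, $W_0=0$, $b_j=j$ and $\beta=T^2$. Set $\bar x=x_T$ and $U=\min_w\{\ell(w)+4^k\|w\|^2\}$. The list consists of the single cut $(\ell,\|\nabla\ell\|,y)$.

\medskip\noindent
\textbf{The complete method.} If $\lambda>\frac12$, make a cold start and a run with $J=1$.

If $\lambda\le\frac12$, first make a cold start and a run with $J=1$ for the problem in which $f$ is replaced by
\[
\hat f(x)=f(0)+\ip{\nabla f(0)}{x}+\lambda^2\|x\|^2/2\ \ge f(x).
\]
Let $\bar x,U$ be its final values and let $\pi,\bar y$ be given by Proposition \ref{cert} below. Put
\begin{equation}\label{l0}
\ell_0(x)=f(0)+\ip{\nabla f(0)}{x}+\sum_i\pi_i\big(\ip{Ax}{y_i}-g(y_i)\big),\qquad r_0=\|\nabla\ell_0\| .
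\end{equation}
If $r_0\ge3\lambda^2\sqrt k$, return $(\bar x,\bar y)$. Otherwise keep $\bar x$ and $U$, replace the list by $(\ell_0,r_0,\bar y)$, and make a run on the original problem with $J=\lfloor1/\lambda\rfloor$.

\subsection{Primal Dual Gap}
The output of a run is the pair $(\bar x,\bar y)$ in the next statement.

\begin{prop}\label{cert}
Suppose that $U\ge F(\bar x)$ and \eqref{stop} holds. There is a probability vector $\pi$, computable from the list, with $U-\sum\pi_i\ell_i(x)\le1/k$ for all $\|x\|\le2\sqrt k$. The point $\bar y=\sum\pi_iy_i$ satisfies $\Gap(\bar x,\bar y)\le1/k$.
\end{prop}
\begin{proof}
The minimax theorem on the ball and the simplex gives $\pi$. By concavity,
$L(x,\bar y)\ge\sum\pi_iL(x,y_i)\ge\sum\pi_i\ell_i(x)$. Finally, $\Gap(\bar x,\bar y)=F(\bar x)-\min_{\|x\|\le R}L(x,\bar y)$.
\end{proof}

\section{Convergence Analysis for SEPD}
We first treat the trial and the potential separately. We then show that an epoch raises $\phi$ by order $J$, while the total rise in a run is $O(k)$.

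\subsection{Preliminary Results}
\begin{lemma}\label{learn}
There are fewer than $k$ failures in total. Moreover, $\|A\|\le2^k$, and $\det M\le4^k$ at all times.
\end{lemma}
\begin{proof}
The condition $e_k(A)\le\frac12$ is equivalent to $\prod_i\max\{1,2\sigma_i\}\le2^k$, which bounds $\|A\|$.

Let $q_1,\dots,q_s$ come from the first $s$ failures. For $i<j$, the vector $q_j$ is orthogonal to $q_i$ and to $AA^Tq_i$. So the $q_i$ are orthonormal and the $A^Tq_i$ are mutually orthogonal. At a failure, $\|A^Tq\|\ge\ip{q}{Ap}/\|p\|>1$. Hence $\|A^Tq\|>\|q\|$ for every nonzero $q$ in an $s$-dimensional space, and $\sigma_s>1$. The product bound gives $s<k$.

After these failures $QA$ has rank at most $2s$, and $\sigma_i(QA)\le\sigma_i$. For $i\le s$ we have $1+\sigma_i^2\le\frac12(2\sigma_i)^2$. For every $i$ we have $1+\sigma_i^2\le\frac54\max\{1,2\sigma_i\}^2$. Therefore
$\det M\le\prod_{i\le2s}(1+\sigma_i^2)\le(5/8)^s4^k$.
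\end{proof}

The first part of the next lemma is the standard estimate for \eqref{ms}; see \cite{AT,Tseng}.

\begin{lemma}\label{trial}
(a) If $\beta\ge\lambda^2b_j^2/(2W_j)$ for all $j$, then for every $w$,
\[
W_Th(x_T)+\sum_jb_j\chi(w_j)\le W_0h(x_0)+\Big(\sum_jb_j\Big)(\ell+\chi)(w)+\beta\|w-w_0\|^2 .
\]
(b) Put $\tilde F=\tilde f+G$. A trial satisfies $(W+a)x^+=W\tilde x+a(z+p)$ with $\|p\|\le1$, and
\begin{equation}\label{trialineq}
(W+a)\tilde F(x^+)\le W\tilde F(\tilde x)+a(\ell(z)-r)+2a^2 .
\end{equation}
\end{lemma}
\begin{proof}
(a) The point $x_j$ differs from the point of tangency of $h_j$ by $b_j(w_j-w_{j-1})/W_j$. Smoothness and $h_j\le h$ give
\[
W_jh(x_j)\le W_{j-1}h(x_{j-1})+b_jh_j(w_j)+\beta\|w_j-w_{j-1}\|^2 .
\]
Strong convexity of the problem defining $w_j$ gives
\[
b_j(h_j+\chi)(w_j)+\beta\|w_j-w_{j-1}\|^2\le b_j(h_j+\chi)(w)+\beta\|w-w_{j-1}\|^2-\beta\|w-w_j\|^2 .
\]
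Add the two inequalities and sum over $j$.

(b) The formula for $x^+$ follows from \eqref{ms}, and $\|p\|\le\|p\|_M\le1$. Part (a) applies because $\lambda\le T$ and $W_j\ge\frac12$. Let $w$ minimize $\ell$ subject to $\|w-z\|_M\le1$. Then $\ell(w)=\ell(z)-r$ and $\|w-z\|\le1$. Since $h\le\tilde F$,
\[
(W+a)h(x^+)\le W\tilde F(\tilde x)+a(\ell(z)-r)+a^2 .
\]
The last pass was not a failure, so $\|Ap\|^2\le\|QAp\|^2+\|p\|^2=\|p\|_M^2\le1$. Also $x^+-x^\circ=ap/(W+a)$. By \eqref{smooth}, $(W+a)(\tilde F-h)(x^+)\le a^2/(2(W+a))\le a^2$.
\end{proof}

We say that a run has \emph{initial size} $D$ if it starts with $U\ge F(\bar x)$ and with a cut satisfying
\begin{equation}\label{size}
U-\ell(x)+r\le D(1+\|x\|^2/k)\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{range}
In a run of initial size $D$, whenever \eqref{stop} fails, the minimum in \eqref{pot} is attained and
\[
-1.3k-(J+2)\log D\le\phi\le7.4k+(J+2)\log(2k).
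\]
\end{lemma}
\begin{proof}
Put $\delta=1/(2k)$. Since \eqref{stop} fails, some $x$ with $\|x\|^2\le4k$ has $\ell_i(x)\le U-2\delta$ for all $i$. Take the ellipsoid with center $(x,U-\delta)$ and shape $\operatorname{diag}(M^{-1},\delta^2)$. Each of its points $(x',v')$ satisfies
\[
\ell_i(x')-r_i\le\ell_i(x)\le U-2\delta\le v'\le U,
\]
so it lies in $P$. By $M\succeq I$ and Lemma \ref{learn}, its potential is at most $4k+k\log4+2k+(J+2)\log(2k)$. This proves the upper bound.

For any $\E\subset P$, the constraint $v\le U$ gives $X_{n+1,n+1}\le d^2$. Hence $\det X\le d^2\det X^\circ$, and
\begin{equation}\label{coerc}
\Phi_U(\E)\ge\|z\|^2+(\tr X^\circ-n-\log\det X^\circ)+1/d-(J+2)\log d .
\end{equation}
The bracket is nonnegative. As $U$ never increases, \eqref{size} gives $d\le D(1+s)$ with $s=\|z\|^2/k$. The lower bound follows from $J+2\le3k$ and $s-3\log(1+s)\ge2-3\log3>-1.3$.

The same estimates show that $z$, $d$, $1/d$ and $X^\circ$ are bounded on a sublevel set of $\Phi_U$. Then $X$ is bounded and $\det X$ is bounded away from zero. So the sublevel sets are compact.
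\end{proof}

Part (b) of the next lemma adapts the volume estimate of \cite{TKE} to the potential \eqref{pot}.

\begin{lemma}\label{stable}
Let $\E$ minimize \eqref{pot}, with center $c=(z,v)$ and depth $d$. Let $\E'\subset P$ have center $c'=(z',v')$ and depth $d'$.

(a) If $\Phi_U(\E')<\phi+J/6$, then $\|z'-z\|^2\le J$ and $d/2<d'<2d$.

(b) If $c\notin\E'$, then $\Phi_U(\E')\ge\phi+1/5$.
\end{lemma}
\begin{proof}
(a) Write $X=S^2$ with $S\succ0$. An ellipsoid lies in the half-space $\ip{u}{\xi}\le b$ exactly when $\ip{u}{c}+\|Su\|\le b$. So the feasible set is convex in $(c,S)$. Every term of \eqref{pot} is convex and differentiable in these variables. By first-order optimality, $\Phi_U(\E')-\phi$ is at least the sum of the Bregman divergences of the terms. Keeping those of $\|z\|^2$ and $-J\log d$, we get
\[
\Phi_U(\E')-\phi\ge\|z'-z\|^2+J\big(d'/d-1-\log(d'/d)\big).
\]
The claim follows because $t-1-\log t>1/6$ for $t\notin(\frac12,2)$.

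(b) Write the two shapes as $X=VV^T$ and $X'=V\Theta^2V^T$, with $\Theta=\operatorname{diag}(\theta_j)\succ0$. Put
\[
\zeta=(c'-c)/2,\qquad Y=V\Theta V^T,\qquad Y_1=Y+\zeta\zeta^T,\qquad Y_2=\tfrac14V(I+\Theta)^2V^T .
\]
Let $\E_1,\E_2$ have center $(c+c')/2$ and shapes $Y_1,Y_2$.

Both lie in $P$. Indeed, take a constraint $\ip u\xi\le b$ with slacks $s,s'$ at $c,c'$. Then $\|V^Tu\|\le s$, $\|\Theta V^Tu\|\le s'$ and $\ip u\zeta=(s-s')/2$. Hence
\[
u^TY_1u\le ss'+\frac{(s-s')^2}4=\Big(\frac{s+s'}2\Big)^2,\qquad u^TY_2u\le\Big(\frac{s+s'}2\Big)^2 .
\]

Let $\bar\Phi=(\phi+\Phi_U(\E'))/2$. Both $Y$ and $Y_2$ are $\preceq(X+X')/2$, and $\det Y=\sqrt{\det X\det X'}$. The matrix $\zeta\zeta^T$ adds $\|z'-z\|^2/4$ to the trace term. This equals the amount by which $\|(z+z')/2\|^2$ falls below the mean of $\|z\|^2$ and $\|z'\|^2$. Using also convexity in $d$, we obtain
\[
\phi\le\Phi_U(\E_1)\le\bar\Phi-\log(1+\zeta^TY^{-1}\zeta),\qquad
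\phi\le\Phi_U(\E_2)\le\bar\Phi-\sum_j\log\frac{(1+\theta_j)^2}{4\theta_j}.
\]
Every term of the last sum is nonnegative. If some $\theta_j<\frac12$, the sum exceeds $\log\frac98$. Otherwise $Y\preceq2X'$, and $c\notin\E'$ gives $\zeta^TY^{-1}\zeta\ge\frac12\zeta^TX'^{-1}\zeta>\frac18$. In both cases $\Phi_U(\E')\ge\phi+2\log\frac98>\phi+\frac15$.
\end{proof}

\subsection{Progress of One Epoch}
\begin{prop}\label{epoch}
An epoch contains at most $2J$ trials and preserves $U\ge F(\bar x)$. Unless the run stops, it raises $\phi$ by at least $J/256$. Consequently, a run of initial size $D$ that does not stop at once has at most
\begin{equation}\label{epochs}
1+\frac{256}J\big(9k+(J+2)\log(2kD)\big)
\end{equation}
epochs.
\end{prop}
\begin{proof}
A rejected trial removes the current center from $P$. By Lemma \ref{stable}(b), it raises $\phi$ by at least $1/5$. So an epoch has at most $J$ rejections and at most $J$ acceptances. If it ends with $\phi\ge\phi_0+J/6$, the claims about this epoch hold.

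Suppose it ends with $J$ acceptances. Every trial used an ellipsoid inside the initial polyhedron of the epoch, with potential below $\phi_0+J/6$. By Lemma \ref{stable}(a), its center satisfies $\|z-z_0\|\le\sqrt J$ and $v\le U-d_0/2$. Sum \eqref{trialineq} over the accepted trials. The weight grows from $1-Ja$ to $1$, and $\tilde F(\bar x)\le F(\bar x)\le U$. So the final point $\tilde x$ satisfies
\[
\tilde F(\tilde x)\le U-Jad_0/2+2Ja^2 .
\]
If $J=1$, then $\tilde F=F$. If $J\ge2$, Lemma \ref{trial}(b) gives $\tilde x-\hat x=a\sum(z+p-z_0)$, summed over the accepted trials. Hence $\|\tilde x-\hat x\|\le2aJ^{3/2}$. Since $\lambda J\le1$,
\[
f(\tilde x)-\tilde f(\tilde x)\le\lambda^2\|\tilde x-\hat x\|^2/2\le2Ja^2 .
\]
In both cases $a\le d_0/16$ yields $F(\tilde x)\le U-\eta$ with $\eta=Jad_0/4$. So the update of $U$ is valid.

Now let $\E'$ lie in the new polyhedron, and let $d'$ be its depth below the old $U$. It also lies in the initial polyhedron of the epoch, so $\Phi_U(\E')\ge\phi_0$. Convexity of $1/d-J\log d$ gives
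\[
\Phi_{U-\eta}(\E')\ge\Phi_U(\E')+\eta\,(1/d'^2+J/d').
\]
If $\Phi_U(\E')\ge\phi_0+J/6$, this is more than enough. Otherwise $d'<2d_0$ by Lemma \ref{stable}(a), and the last term is at least
\[
\frac J{16}\Big(\frac a{d_0}+2Ja\Big)\ge\frac J{256}
\]
by the choice of $a$. Bound \eqref{epochs} now follows from Lemma \ref{range}.
\end{proof}

\subsection{Full Separation of Primal and Dual Calls}
\begin{theorem}\label{main}
For problem \eqref{spp}, let $R,\eps>0$, $\mu=\mu_g+1/\tau>0$, and let $k\ge2N_g$ be an integer. SEPD returns a pair with $\Gap(\bar x,\bar y)\le\eps$ after
\[
O(N_f)\text{ primal calls},\qquad O(k)\text{ dual calls},\qquad O(k)\text{ products with $A$ and }A^T .
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
\emph{Runs from a cold start.} Here $W_j=j(j+1)/2$, so Lemma \ref{trial}(a) applies and $\beta/W_T\le2$. By \eqref{smooth} and $\|A\|\le2^k$, we have $F\le h+\chi$. Jensen's inequality for $\chi$ gives
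\[
F(x_T)\le\ell(w)+\chi(w)+2\|w\|^2\le\ell(w)+4^k\|w\|^2\qquad\text{for all }w.
\]
Thus $U\ge F(\bar x)$. For each $x$ there is $w$ with $\|w-x\|\le1$ and $\ell(w)=\ell(x)-\|\nabla\ell\|$. So the left side of \eqref{size} is at most $4^k(\|x\|+1)^2$, and the initial size is $D=2k4^k$. Since $3\log(2kD)\le9k$, Proposition \ref{epoch} shows that the run with $J=1$ stops after $O(k)$ trials. The same argument applies to $\hat f$.

\emph{The case $\lambda>\frac12$.} Proposition \ref{cert} gives the required gap. By Lemma \ref{learn}, scheme \eqref{ms} is executed $O(k)$ times, failures included. Each execution takes $T\le2\lambda$ primal calls, at most one dual call and $O(1)$ products. As $\lambda k=N_f$, the counts follow.

\emph{The case $\lambda\le\frac12$.} The first run uses one primal call, at the origin, and $O(k)$ dual calls and products. It ends with $U\ge\hat f(\bar x)+G(\bar x)\ge F(\bar x)$. By convexity of $f$ and $g$, the triple $(\ell_0,r_0,\bar y)$ is a cut for the original problem.

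The cuts of the first run satisfy $\sum\pi_i\ell_i(x)\le\ell_0(x)+\lambda^2\|x\|^2/2$. Maximizing $U-\ell_0$ over $\|x\|\le2\sqrt k$ and using Proposition \ref{cert} and $\lambda\ge1/k$, we get
\begin{equation}\label{warm}
U-\ell_0(0)+2\sqrt k\,r_0\le1/k+2\lambda^2k\le3\lambda^2k .
\end{equation}
If $r_0\ge3\lambda^2\sqrt k$, then $U\le\ell_0(x)\le L(x,\bar y)$ for $\|x\|\le\sqrt k$, so the returned pair has $\Gap\le0$. Otherwise \eqref{warm} gives
\[
U-\ell_0(x)+r_0\le3\lambda^2k+r_0\|x\|\le6\lambda^2k\,(1+\|x\|^2/k).
\]
The second run therefore has initial size $D=6\lambda^2k\le6k/J^2$. As $2\le J\le k$ and $\log t\le t/e$,
\[
(J+2)\log(2kD)\le4J\log(\sqrt{12}\,k/J)\le6k .
\]
By Proposition \ref{epoch}, this run has $O(k/J)$ epochs. Each takes one primal call and at most $2J$ trials. Since $J\ge1/(2\lambda)$, there are $O(\lambda k)=O(N_f)$ primal calls. The trials and the fewer than $k$ failures take $O(k)$ dual calls and products. Proposition \ref{cert} again gives the gap.
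\end{proof}

We now return to the unscaled problem. The next statement is the direct counterpart of \eqref{old}.

\begin{coro}\label{rate}
Let $L_f>0$. For any integers $t,k\ge1$, SEPD attains
\[
\Gap\le\Big(\frac{L_f}{t^2}+\frac{e_k(A)^2}{\mu k^2}\Big)R^2
\]
with $O(t)$ primal calls and $O(k)$ dual calls and products. Moreover, $e_k(A)\le\min\{\|A\|,\|A\|_F/\sqrt k\}$, and $e_k(A)\le2^{-k/\varrho}\|A\|$ if $A$ has rank $\varrho\ge1$.
\end{coro}
\begin{proof}
Take $\eps$ equal to the right side. Then $N_f\le t$ and $N_g\le k$, so Theorem \ref{main} applies with parameter $2k$. By the arithmetic-geometric mean inequality, $e_k(A)^2\le\max_j4^{-k/j}\|A\|_F^2/j\le\|A\|_F^2/k$. The other bounds are immediate from \eqref{ek}.
\end{proof}

Inserting these bounds in \eqref{counts} gives the table in Section 1.3.

\subsection{Weakly Convex Dual or Strongly Convex Primal Component}
\begin{coro}\label{others}
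(a) Let $\mu_g=0$ and let $\operatorname{dom}g$ lie in the ball of radius $R_y$ about the origin. Then $L(\bar x,y)-L(x,\bar y)\le3\eps/2$ for all $\|x\|\le R$ and all $y$ is reached with $O(N_f)$ primal calls and $O(N_g)$ dual calls, where $\Omega=RR_y/\eps$.

(b) Let $\mu_g>0$, let $f$ be $\mu_f$-strongly convex with $\mu_f>0$, and let $(x^*,y^*)$ be the saddle point. A known bound $R$ on the distance to $x^*$ is halved with $O(\sqrt{L_f/\mu_f})$ primal calls and $O(N_g)$ dual calls, where $\Omega=\sqrt{8/(\mu_f\mu_g)}$.
\end{coro}
\begin{proof}
For (a), take $\tau=R_y^2/\eps$. For (b), take $\tau=\infty$ and $\eps=\mu_fR^2/8$, and use
$\mu_f\|\bar x-x^*\|^2/2\le L(\bar x,y^*)-L(x^*,\bar y)$.
\end{proof}

For a matrix of rank $\varrho$, part (a) uses $O(\varrho\log(2+\|A\|RR_y/\eps))$ dual calls, and no factor depending on $\varrho$ enters the gradient count. This does not settle the question of \cite{FG}, which concerns general couplings and a weaker dual oracle.

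\section{Lower Bounds for Every Coupling Matrix}
A proximal step can be long, so its answer is not a local property of $g$. We use instances for which every dual call reduces to one projection. The construction starts from the coordinate bisection of Nemirovski and Yudin \cite{NY}. We then tilt the bisecting half-spaces into $\ker A^T$, so that a projection does not see the later ones.

\subsection{A Resisting Projection Oracle}
\begin{lemma}\label{resist}
Let $A\ne0$ and $\dim\ker A^T\ge2N+1$. Suppose that a deterministic method knows $A$, asks for $N$ Euclidean projections onto an unknown set $C\subset\R^m$, and returns $\bar x$. Then there are a polyhedron $C$ and a point $x^*$ with
\[
\|x^*\|\le R,\qquad Ax^*\in C,\qquad \dist(A\bar x,C)^2\ge\frac{e_{4N}(A)^2R^2}{45(N+1)^2}.
\]
\end{lemma}
\begin{proof}
Put $H=N+1$. Denote the queries by $s_1,\dots,s_N$, and treat $s_H=A\bar x$ as a last query. For $i\le\operatorname{rank}A$, let $s^{(i)}$ be the coordinate of $s$ along the $i$th left singular vector.

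\emph{Bisection.} Each coordinate has a state $(\alpha_i,c_i,\Delta_i)$, initially $(1,0,\frac23\sigma_iR/\sqrt H)$. With the state before step $t$, define
\[
V_t(s)=\max_i\alpha_i\big(|s^{(i)}-c_i|+\Delta_i/2\big).
\]
Step $t$ receives a point $\tilde s_t$, specified below. Choose an index $i$ attaining $V_t(\tilde s_t)$. Let $\varsigma$ be the sign of $\tilde s_t^{(i)}-c_i$, with $\varsigma=1$ at zero. Define
\[
\ell_t(s)=\alpha_i\big(\varsigma(s^{(i)}-c_i)+\Delta_i/2\big),
\]
and replace the state of coordinate $i$ by $(\alpha_i/3,\ c_i-\varsigma\Delta_i,\ \Delta_i/3)$.

In terms of the old state, the new $i$th term is at most $\frac13\alpha_i|s^{(i)}-c_i|+\frac7{18}\alpha_i\Delta_i$. So $V_{t+1}\le V_t$. Since $\ell_j\le V_j$ and $\ell_t(\tilde s_t)=V_t(\tilde s_t)$,
\begin{equation}\label{dom}
\ell_j(\tilde s_t)\le\ell_t(\tilde s_t)\qquad(j\ge t).
\end{equation}
Let $s^*\in\operatorname{range}A$ have the final values $c_i$ as its coordinates. After a move of length $\Delta_i$, all later moves of that coordinate total at most $\Delta_i/2$. Hence $\ell_t(s^*)\le0$ for every $t$. At most $H$ coordinates of $s^*$ are nonzero, and $|s^{*(i)}|\le\sigma_iR/\sqrt H$. So $s^*=Ax^*$ with $\|x^*\|\le R$.

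Suppose coordinate $i$ is chosen $N_i$ times in the first $N$ steps. For every $j$, the maximum of $9^{-N_i}\sigma_i$ is at least its geometric mean over $i\le j$. As $\sum N_i=N$ and $9<2^4$,
\begin{equation}\label{height}
\ell_H(\tilde s_H)\ge\frac R{3\sqrt H}\max_i9^{-N_i}\sigma_i\ge\frac{R\,e_{4N}(A)}{3\sqrt H}.
\end{equation}

\emph{Tilting.} Put $a_t=\nabla\ell_t$, $a_0=0$ and $b_t=a_t-a_{t-1}$. The slopes in one coordinate have sizes $1,\frac13,\frac19,\dots$. So $\sum a_ta_t^T\preceq\frac98I$ and $\sum b_tb_t^T\preceq\frac92I$. The matrix $5I-[\ip{b_i}{b_j}]_{i,j\le t}$ is therefore positive definite. Let $\Gamma$ be its lower triangular Cholesky factor. Increasing $t$ leaves the earlier rows of $\Gamma$ unchanged.

At step $t$, choose a unit vector $o_t\in\ker A^T$ orthogonal to $s_1,\dots,s_t$ and to $o_1,\dots,o_{t-1}$. Since $s_H\perp\ker A^T$, this imposes at most $2N$ conditions. Put
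\[
u_t=b_t+\sum_{j\le t}\Gamma_{tj}o_j,\qquad \Lambda_t(s)=\ip{u_1+\dots+u_t}{s}+\ell_t(0).
\]
The $u_t$ are mutually orthogonal and $\|u_t\|^2=5$. Also $\Lambda_t=\ell_t$ on vectors orthogonal to all the $o_j$, and in particular on $\operatorname{range}A$. Hence the polyhedra $C_t=\{s:\Lambda_j(s)\le0\text{ for }j\le t\}$ contain $s^*$.

It remains to specify $\tilde s_t$. The matrix $[\ip{u_i}{o_j}]_{i,j<t}=[\Gamma_{ij}]_{i,j<t}$ is invertible. So there is a unique
\[
\tilde s_t\in s_t+\spn(u_1,\dots,u_{t-1})
\]
orthogonal to $o_1,\dots,o_{t-1}$. It depends only on $s_t$ and on earlier steps. By construction it is also orthogonal to every $o_j$ with $j\ge t$. We answer query $t$ with the projection $p_t$ of $s_t$ onto $C_t$, and finally take $C=C_H$.

\emph{Consistency.} The normals of $C_t$ lie in $\spn(u_1,\dots,u_t)$, and hence so does $p_t-\tilde s_t$. For $j>t$, the gradient of $\Lambda_j-\Lambda_t$ is orthogonal to this span. By \eqref{dom},
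\[
\Lambda_j(p_t)-\Lambda_t(p_t)=\ell_j(\tilde s_t)-\ell_t(\tilde s_t)\le0 .
\]
Thus $p_t\in C\subset C_t$, and $p_t$ is also the projection of $s_t$ onto $C$.

Finally $\tilde s_H=s_H=A\bar x$, so $\dist(A\bar x,C)\ge\ell_H(\tilde s_H)/\sqrt{5H}$. Now apply \eqref{height}.
\end{proof}

\subsection{Optimality of Both Counts}
\begin{theorem}\label{lower}
Fix $A$, $L_f$, $\mu_g$, $\tau$ and $R$. Consider a deterministic method that knows $A$ and guarantees $\Gap\le\eps$ on every instance of \eqref{spp} that has a saddle point with $\|x^*\|\le R$.

(a) If it makes at most $N$ dual calls and $\dim\ker A^T\ge2N+1$, then $N+1\ge N_g/10$.

(b) If it makes at most $N$ primal calls and $n\ge4N$, then $N+1\ge N_f/19$.

\noindent In each part, the number of calls of the other kind is unrestricted.
\end{theorem}
\begin{proof}
(a) The case $A=0$ is trivial. Otherwise take $f=0$ and $g(y)=\sup_{c\in C}\ip cy+\mu_g\|y\|^2/2$. Let $p$ be the projection of $s$ onto $C$. The dual call at $(s,\kappa)$ returns
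\[
y=\frac{s-p}{\mu_g+\kappa},\qquad g(y)=\ip py+\mu_g\|y\|^2/2 .
\]
So each dual call is simulated by one projection, and we choose $C$ and $x^*$ by Lemma \ref{resist}. We have $L(x,0)=0\ge L(x^*,y)$ for all $x,y$, so $(x^*,0)$ is a saddle point. Taking $x=x^*$ in \eqref{gap} and maximizing over $y$ gives
\[
\eps\ge\frac{\dist(A\bar x,C)^2}{2\mu}\ge\frac{e_{4N}(A)^2R^2}{90\mu(N+1)^2}.
\]
Thus $k=10(N+1)$ satisfies $e_k(A)\Omega\le k$.

(b) Let $g$ be the indicator of $\{0\}$, which is strongly convex with every modulus. Let $A_0:\R^n\to\R^{n+2N+1}$ be the map $x\mapsto(x,0)$, and take $f(x)=\frac12L_f\dist(A_0x,C)^2$. This function is convex with $L_f$-Lipschitz gradient, and a primal call is simulated by one projection. Choose $C$ and $x^*$ by Lemma \ref{resist} for $A_0$. Then $(x^*,0)$ is a saddle point. Since $e_{4N}(A_0)=2^{-4N/n}\ge\frac12$,
\[
\eps\ge f(\bar x)\ge\frac{L_fR^2}{360(N+1)^2}.\qedhere
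\]
\end{proof}

Appending zero rows and columns to $A$ meets both dimension conditions and changes neither $N_f$ nor $N_g$.

\section{Applications}
\subsection{Salt-Pepper Noisy Image Deblurring}
Consider $\min_xf(x)+\alpha\|Bx-b\|_1$, as in \cite[Section 5.2]{XS}. Here $B$ blurs an image of $n$ pixels, and $f$ is total variation smoothed with parameter $\nu$, so $L_f=8/\nu$. Take $A=\alpha B$, and let $g(y)=\alpha\ip by$ on $[-1,1]^n$ and $+\infty$ elsewhere. For periodic averaging over an $s\times s$ window, $\|B\|=1$ and $\|B\|_F=\sqrt n/s$. By Corollary \ref{others}(a), accuracy $\eps$ takes $O(1+R/\sqrt{\nu\eps})$ gradients and
\[
O\Big(1+\min\Big\{\frac{\alpha R\sqrt n}{\eps},\ \Big(\frac{\alpha Rn}{s\eps}\Big)^{2/3}\Big\}\Big)
\]
blur operations, whatever $\nu$ is. The first term in the minimum is the count given by sliding. The second is smaller once the first exceeds $n/s^2$.

\subsection{Regularized Linear Prediction}
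Consider $\min_xf(x)+\frac1m\sum_i\varphi_i(\ip{a_i}{x})$, where $\|a_i\|\le1$ and each loss $\varphi_i$ is convex and $1$-smooth. Let $A$ have rows $a_i^T/m$ and let $g(y)=\frac1m\sum\varphi_i^*(y_i)$. Then $\mu_g=1/m$ and $\|A\|_F^2\le1/m$. With $\tau=\infty$, a dual call evaluates the losses and their derivatives. SEPD needs $O(1+(R^2/\eps)^{1/3})$ passes over the data, independently of $m$, $n$ and $L_f$, together with $O(N_f)$ gradients of $f$. Under the same assumptions sliding guarantees $O(1+(R^2/\eps)^{1/2})$ passes, and the bound for LDPD also grows with $L_f$.

\section{Discussions}
For problem \eqref{spp}, the optimal numbers of gradients and of proximal steps are attained by one method, for every spectrum of the coupling matrix. The result concerns oracle counts. Unlike LDPD, SEPD uses function values, takes $R$, $\eps$ and an upper bound on $N_g$ as inputs, and solves an auxiliary convex program after each cut. Its constants are large, and we report no experiments. The lower bounds cover deterministic methods, and we do not claim that the number of matrix-vector products is optimal. Randomized methods and a nonsmooth primal component are not treated here.

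\begin{thebibliography}{99}
\bibitem{XS} Z. Xie, J. Shi. Accelerated primal dual method for a class of saddle point problem with strongly convex component. arXiv:1906.07691, 2019.
\bibitem{CP} A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vis.} 40, 2011.
\bibitem{CLO} Y. Chen, G. Lan, Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J. Optim.} 24, 2014.
\bibitem{DEST} D. Driggs, M. J. Ehrhardt, C.-B. Sch\"onlieb, J. Tang. Practical acceleration of the Condat--V\~u algorithm. \emph{SIAM J. Imaging Sci.} 17, 2024.
\bibitem{CSR} L. Condat, A. Sadiev, P. Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.
\bibitem{NY} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
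\bibitem{OX} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{LO} G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.} 82, 2022.
\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
\bibitem{MR} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
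\bibitem{All} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem{FG} I. Fomin, A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
\bibitem{GKS} Y. Gordon, H. K\"onig, C. Sch\"utt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. \emph{J. Approx. Theory} 49, 1987.
\bibitem{AT} A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.
\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Math. Dokl.} 37, 1988.
\bibitem{NOR} A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.
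\end{thebibliography}
\end{document}
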